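\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{A Dual Fisher-Darmois-Koopman-Pitman Theorem: Likelihood Functions Admitting Sufficient Statistics for a Given Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorems of Fisher-Darmois-Koopman-Pitman type fix a likelihood function and find the models that have sufficient statistics of fixed dimension. This paper fixes the model and finds the likelihood functions. We consider likelihoods that depend on the sample through the average of a monotone function of the density, called the link. They include the Basu et al., Jones et al. and Bregman likelihoods. Assuming analyticity, we prove that the links giving sufficient statistics of fixed dimension, if there are any, are exactly the monotone polynomials in one primitive link. The only exceptions are the models of symmetric location type, whose links we also determine. The proof rests on a structure theorem for functionally dependent kernels of finite rank. We compute the primitive link of multiparameter exponential and power-law families, including Student distributions.
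\end{abstract}

\begin{IEEEkeywords}
Bregman divergence, deformed exponential family, finite-rank kernel, Fisher-Darmois-Koopman-Pitman theorem, Student distribution, sufficient statistics.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{et} $\Pi=\{p_\theta:\theta\in\Theta\}$ be a family of probability densities on $\bS$, where $\bS\subset\R^d$ and $\Theta\subset\R^k$ are connected open sets. Throughout, $p(x,\theta)\coloneqq p_\theta(x)$ is positive and continuous, and $\Pi$ has more than one member. Suppose that $\theta$ is estimated from a sample $x_1^n$ by maximizing a function $L(x_1^n;\theta)$. Extending a definition of Koopman \cite{Koopman}, Gayen and Kumar \cite{GK} call a statistic $T$ \emph{sufficient with respect to $L$} if
\begin{equation}\label{eq:suff}
T(x_1^n)=T(y_1^n)\quad\Longrightarrow\quad L(x_1^n;\theta)-L(y_1^n;\theta)\ \text{is constant in }\theta .
\end{equation}
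For the log-likelihood, under regularity conditions, only exponential families have sufficient statistics whose dimension does not grow with $n$ \cite{Darmois,Koopman,Pitman}. The counterpart of this result was given in \cite{GK} for the likelihood functions of Basu et al. \cite{Basu} and Jones et al. \cite{Jones},
\begin{align*}
L_B^{(\alpha)}(x_1^n;\theta)&=\frac1n\sum_{i=1}^n\frac{\alpha p_\theta(x_i)^{\alpha-1}-1}{\alpha-1}-\int p_\theta^\alpha,\\
L_J^{(\alpha)}(x_1^n;\theta)&=\frac1{\alpha-1}\log\Big[\frac1n\sum_{i=1}^np_\theta(x_i)^{\alpha-1}\Big]-\frac1\alpha\log\int p_\theta^\alpha .
\end{align*}
There the power-law families $\mathbb{B}^{(\alpha)}$ and $\mathbb{M}^{(\alpha)}$ take the place of the exponential family.

In these theorems the likelihood is given and the model is the unknown. In practice the model usually comes first, and the likelihood is a matter of choice. Indeed, \cite[Sec.~VI]{GK} records as a limitation that, for a Student distribution with $\nu$ degrees of freedom, its results require $\alpha=(\nu-1)/(\nu+1)$. One may hope that an altogether different likelihood would remove this restriction. We therefore ask the dual question.
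\begin{quote}
\emph{Given $\Pi$, with respect to which likelihood functions does it have sufficient statistics of fixed dimension?}
\end{quote}

The likelihood functions above all have the form
\begin{equation}\label{eq:L}
L(x_1^n;\theta)=\Gamma\Big(\theta,\ \frac1n\sum_{i=1}^n\psi\big(p_\theta(x_i)\big)\Big),
\end{equation}
where $\psi$ and each $\Gamma(\theta,\cdot)$ are strictly monotone. So does the likelihood of a Bregman divergence, for which $\psi$ is the derivative of the convex generator \cite[Eq.~(14)]{DK}. We call $\psi$ the \emph{link}, and we answer the question for the class \eqref{eq:L}.

Two examples indicate what the answer must contain. Take first the Student distributions with seven degrees of freedom,
\begin{equation}\label{eq:t7}
p_{\mu,\sigma}(x)\propto\frac1\sigma\Big[1+\frac{(x-\mu)^2}{7\sigma^2}\Big]^{-4}.
\end{equation}
Since $p^{-1/4}$ is quadratic in $x$, two sample moments are sufficient for the link $t^{-1/4}$. Its square is quartic in $x$, so four sample moments are sufficient for the link $t^{-1/2}$. In the same way, a monotone polynomial in any link that works is another link that works.

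Now let $\sigma$ be known in \eqref{eq:t7}. Then $|x-\mu|$ is a monotone function of the density. Hence, for each $\lambda>0$, there is a link with
\[
\psi_\lambda\big(p_\mu(x)\big)=-\cosh\lambda(x-\mu),
\]
and $\big(\sum e^{\lambda x_i},\sum e^{-\lambda x_i}\big)$ is sufficient for it. This link satisfies no algebraic relation with $t^{-1/4}$. Our main theorem says that, in the analytic setting, these two examples exhibit every possibility.

Work following \cite{GK} has treated completeness \cite{SSH}, further likelihood functions \cite{SGH}, and Cram\'er-Rao bounds for Bregman divergences \cite{DK}. The models associated with a given link are the deformed exponential families \cite{Naudts,WZ,MT}. For a fixed deformation, their natural coordinates are unique up to affine maps \cite{MT}. We know of no earlier result on how far a model determines the deformation itself among all monotone functions.

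Mathematically, the question is which functions of a kernel of finite rank again have finite rank (see \cite{GR} for such kernels). For the kernel $s_1+s_2$ this is Levi-Civita's equation \cite{LC}, whose solutions are the exponential polynomials. Atzmon and Pinkus \cite{AP} showed that a function sending \emph{all} real matrices of rank at most two to matrices of bounded rank is a polynomial. Here only one kernel is available. For one kernel, the closest result we know is that of Park \cite[Lem.~3.2]{Park}: if a nonvanishing analytic kernel and an irrational power of it both have finite rank, then the kernel has rank one. We allow an arbitrary function in place of the power. The resulting dichotomy resembles that of Elekes and R\'onyai \cite{ER}, and its conclusion resembles Bergman's centralizer theorem \cite{Bergman}. The use of K\"ahler differentials, Lie derivatives and residues in the proof is adapted from Ax \cite{Ax}.

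The contributions of the paper are as follows.
\begin{itemize}
\item[(i)] We show that the finite-rank kernels functionally dependent on a given one are polynomials in a single element, unless the given kernel is a function of a sum $a(s_1)+b(s_2)$ (Theorem \ref{thm:cent}).
\item[(ii)] We classify the links for which a given model has sufficient statistics of fixed dimension, and identify the exceptional models exactly (Theorem \ref{thm:main}).
\item[(iii)] We deduce that either all these links bound the contribution of an outlier, or none does (Corollary \ref{cor:robust}).
\item[(iv)] We list these links for exponential, power-law and deformed exponential families with at least two natural parameters (Theorem \ref{thm:full}).
\end{itemize}

Section \ref{sec:link} reduces sufficiency to a rank condition. Section \ref{sec:cent} proves the result on kernels, and Section \ref{sec:main} the classification. Section \ref{sec:full} treats specific families, and Section \ref{sec:end} concludes. The two main theorems are proved in the text, and the remaining proofs are in the Appendix.

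\section{Sufficiency with respect to a link}\label{sec:link}
Let $I\subset(0,\infty)$ be the range of $p$, which is an interval. A \emph{link} is a continuous strictly monotone function $\psi:I\to\R$. Note that $p$ depends on $x$ as well as on $\theta$, since otherwise every $p_\theta$ would be the uniform density. ``Analytic'' means real-analytic, with complex values allowed.

A kernel $G$ on $\bS\times\Theta$ has \emph{finite rank} if $G(x,\theta)=\sum_{j=1}^rf_j(x)w_j(\theta)$ for some $r$. Equivalently, all minors $\det[G(x_i,\theta_j)]$ of some fixed size vanish. When $r$ is minimal, the $f_j$ and $w_j$ are linear combinations of the sections $G(\cdot,\theta)$ and $G(x,\cdot)$, so they are as regular as $G$. Kernels of finite rank form an algebra under pointwise multiplication.

The following proposition is a routine extension of the classical argument (cf.\ \cite{Dynkin,BNP}). It shows that $\Gamma$ plays no role in our question.

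\begin{proposition}\label{prop:rank}
Let $L$ be as in \eqref{eq:L}, with $\psi\circ p$ continuously differentiable. The following are equivalent.
\begin{itemize}
\item[(a)] $\psi\circ p$ has finite rank.
\item[(b)] There is an $s$ such that, for every $n$, some continuous $T:\bS^n\to\R^s$ is sufficient with respect to $L$.
\item[(c)] Such a statistic exists for one pair $(s,n)$ with $n\ge s+2$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix A.1.
\end{IEEEproof}

\begin{definition}
A link $\psi$ is a \emph{sufficient link} for $\Pi$ if $\psi\circ p$ is analytic and has finite rank.
\end{definition}

For most analytic models, the analyticity in this definition is automatic.

\begin{proposition}\label{prop:auto}
Suppose that $p$ is analytic and that none of its sections $p(x,\cdot)$, $p(\cdot,\theta)$ is constant. If $\psi$ is continuous and $\psi\circ p$ has finite rank, then $\psi\circ p$ is analytic.
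\end{proposition}
\begin{IEEEproof}
See Appendix A.2.
\end{IEEEproof}

\begin{remark}\label{rem:auto}
For such models, the results below therefore cover every likelihood \eqref{eq:L} with a continuously differentiable link. The condition on sections cannot be dropped. For $p_\theta(x)=1+\theta x$ with $|x|<1/2$ and $|\theta|<1$, the link $\operatorname{sgn}(t-1)|t-1|^\beta$ gives a kernel of rank one for every $\beta>0$.
\end{remark}

\section{A centralizer theorem for kernels of finite rank}\label{sec:cent}
This section is algebraic. Let $K_1,K_2$ be fields containing $\C$, thought of as functions of the first and of the second variable. The ring $R\coloneqq K_1\otimes_\C K_2$ is a domain, and we denote its fraction field by $K$. The \emph{rank} of an element of $R$ is its rank as a tensor.

Any finitely many elements of $K$ are rational functions on a product $X_1\times X_2$, where $X_i$ is a smooth complex projective variety whose function field $\bF_i$ is a subfield of $K_i$. Call a prime divisor of $X_1\times X_2$ \emph{mixed} if it projects onto both factors. We begin with some standard facts; part (b) is Rosenlicht's unit theorem \cite{Rosenlicht}.

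\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $\bF_1\otimes\bF_2$ is the ring of rational functions on $X_1\times X_2$ having no pole along a mixed divisor. In particular, $R$ is integrally closed.
\item[(b)] Every unit of $R$ has the form $ab$ with $a\in K_1$, $b\in K_2$.
\item[(c)] On a smooth complex projective variety with no nonzero holomorphic $1$-form, every closed rational $1$-form equals $dh+\sum_jc_j\,dU_j/U_j$, where $h,U_j$ are rational functions and the $c_j\in\C$ are linearly independent over $\Q$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix B.1.
\end{IEEEproof}

For the rest of the section, $K_i$ is algebraically closed and carries a derivation $D_i$ with kernel $\C$. Setting $D_1K_2=D_2K_1=0$ extends $D_1,D_2$ to commuting derivations of $K$.

\begin{lemma}\label{lem:wr}
If $G\in R$ has rank $r\ge1$, then $G,D_2G,\dots,D_2^{r-1}G$ generate the unit ideal. Consequently, the only nonzero $D_2$-stable ideal of $R$ is $R$, and the kernel of $D_2$ on $K$ is $K_1$. The same holds with the indices exchanged.
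\end{lemma}
\begin{IEEEproof}
See Appendix B.2.
\end{IEEEproof}

The next lemma describes the elements of $R$ that depend algebraically on a given one.

\begin{lemma}\label{lem:alg}
Let $F\in R$ with $D_1F\cdot D_2F\ne0$, and let $\Lambda$ be the algebraic closure of $\C(F)$ in $K$. If $\Lambda$ contains no nonconstant unit of $R$, then $\Lambda\cap R=\C[H]$ for some $H$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.3.
\end{IEEEproof}

We can now treat arbitrary functional dependence. For a kernel $F(s_1,s_2)$, the last hypothesis below says that $F$ is not locally a function of a sum $a(s_1)+b(s_2)$.

\begin{theorem}\label{thm:cent}
Let $F\in R$ with $D_1F\cdot D_2F\neq0$. Suppose that $D_1F/D_2F$ is not the product of an element of $K_1$ and an element of $K_2$. Then there is an $H\in R$ such that
\[
\{G\in R:\ D_1F\,D_2G=D_2F\,D_1G\}=\C[H].
\]
\end{theorem}
\begin{IEEEproof}
Let $K_3$ be the kernel of the derivation $\delta\coloneqq(D_2F)D_1-(D_1F)D_2$ of $K$. It is a field containing $\Lambda$. By Lemma \ref{lem:alg}, it is enough to show that $K_3$ contains no nonconstant unit of $R$ and has transcendence degree one over $\C$.

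The derivations $D_1/D_1F$ and $D_2/D_2F$ agree on $K_3$. Call their common restriction $D_3$. For $G\in K_3$, cross-differentiating the equations $D_iG=D_3G\cdot D_iF$ gives $\delta D_3G=0$. Thus $D_3$ is a derivation of $K_3$, with kernel $K_1\cap K_2=\C$. A differential subfield is linearly disjoint, over its own constants, from the constants of the ambient field \cite[Ch.~II, Sec.~1]{Kolchin}. Applying this to $D_2/D_2F$ and to $D_1/D_1F$, we see that $K_3$ is linearly disjoint over $\C$ from $K_1$, and also from $K_2$.

Let $\Omega$ and $\Omega_i$ be the spaces of K\"ahler differentials of $K$ and $K_i$ over $\C$. We identify $K\otimes_{K_i}\Omega_i$ with its image $K\Omega_i\subset\Omega$. Then $\Omega=K\Omega_1\oplus K\Omega_2$, with projections $\pi_1,\pi_2$. By the linear disjointness,
\begin{equation}\label{eq:inj}
\pi_1\text{ and }\pi_2\text{ are both injective on }K\Omega_3 .
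\end{equation}
Call $\omega\in\Omega_3$ \emph{split} if $\omega\in\Omega_1+\Omega_2$. The rest of the proof has four parts.

(a) \emph{Every split form satisfies $\omega(D_3)=0$.} For $i=1,2$ we have $D_iF\cdot\omega(D_3)=\omega(D_i)\in K_i$. If $\omega(D_3)\neq0$, then $D_1F/D_2F=\omega(D_1)/\omega(D_2)$, contrary to the hypothesis.

If $U\in K_3$ is a unit of $R$, then $dU/U$ is split by Lemma \ref{lem:basic}(b). Hence $D_3U=0$ and $U\in\C$. This proves the assertion about units.

(b) \emph{If $K_3$ has transcendence degree greater than one, there is a nonzero split form.} Let
\[
M\coloneqq\{\omega\in K\Omega_3:\ \omega(D_1)=\omega(D_2)=0\}.
\]
The two conditions are equivalent on $K\Omega_3$, so $M\neq0$. The Lie derivative along a derivation $D$ is given by $\cL_D(a\,db)=Da\,db+a\,d(Db)$. It satisfies
\begin{equation}\label{eq:lie}
\cL_{cD}\,\omega=c\,\cL_D\omega+\omega(D)\,dc\qquad(c\in K).
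\end{equation}
Write $\cL_i\coloneqq\cL_{D_i}$ for $i=1,2$. These operators commute with each other and with $\pi_1,\pi_2$. Since $D_i/D_iF$ preserves $K_3$, \eqref{eq:lie} gives $\cL_iM\subset K\Omega_3$. Also $(\cL_i\omega)(D_j)=D_i(\omega(D_j))$. Hence $\cL_iM\subset M$.

On $K\Omega_1$, the operator $\cL_2$ applies $D_2$ to the coordinates in a $K_1$-basis of $\Omega_1$. Its kernel there is $\Omega_1$, by Lemma \ref{lem:wr}. Moreover, every $\cL_2$-stable $K$-subspace of $K\Omega_1$ is spanned by elements of $\Omega_1$. Indeed, it is spanned by its nonzero vectors of minimal support. If such a vector is scaled to have a coordinate equal to $1$, its derivative has smaller support and so vanishes. The same holds for $\cL_1$ on $K\Omega_2$.

Apply this to $\pi_1M$ and $\pi_2M$, and use \eqref{eq:inj}. We obtain a nonzero $\eta\in M$ with $\cL_2\eta=0$, and we obtain
\[
M=K\otimes_{K_2}M_2,\qquad\text{where } M_2\coloneqq\{\omega\in M:\cL_1\omega=0\}.
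\]
The space $M_2$ is $\cL_2$-stable, and hence so is $RM_2=K_1\otimes_\C M_2$. The ideal $\{G\in R:G\eta\in RM_2\}$ is nonzero. It is $D_2$-stable because $\cL_2(G\eta)=(D_2G)\eta$. By Lemma \ref{lem:wr} it contains $1$. We may therefore write $\eta=\sum_ja_j\omega_j$, with $a_j\in K_1$ linearly independent over $\C$ and $0\neq\omega_j\in M_2$. From $0=\cL_2\eta=\sum_ja_j\cL_2\omega_j$ we get $\cL_2\omega_j=0$ for all $j$.

Thus $\omega\coloneqq\omega_1$ is killed by $\cL_1$ and $\cL_2$. It follows that $\pi_1\omega\in\Omega_1$ and $\pi_2\omega\in\Omega_2$. By \eqref{eq:lie}, also $\cL_\delta\omega=0$. Since $\cL_\delta$ applies $\delta$ to the coordinates in a $K_3$-basis of $\Omega_3$, we have $\omega\in\Omega_3$. So $\omega$ is split.

(c) \emph{Every split form is closed.} Write $d\omega=\sum_{i<j}c_{ij}\,dt_i\wedge dt_j$ with algebraically independent $t_i\in K_3$. Since $\omega\in\Omega_1+\Omega_2$, the component of $d\omega$ in $K\Omega_1\wedge K\Omega_2$ is zero. That is,
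\[
\sum_{i<j}c_{ij}\,\big(\pi_1dt_i\wedge\pi_2dt_j-\pi_1dt_j\wedge\pi_2dt_i\big)=0 .
\]
By \eqref{eq:inj}, the forms $\pi_1dt_i\wedge\pi_2dt_j$, over all pairs $(i,j)$, are linearly independent. Hence every $c_{ij}$ is zero.

(d) \emph{Every split form is zero.} Regard a split form $\omega$ as a rational form on a smooth projective variety $Z$ with $\C(Z)\subset K_3$. Choose $X_1,X_2$ so that $\C(Z)\subset\C(X_1\times X_2)$ and $\pi_i\omega$ is a rational form on $X_i$.

A holomorphic $1$-form on $Z$ pulls back to a holomorphic $1$-form on $X_1\times X_2$. By the K\"unneth formula it is split, so it vanishes on $D_3$ by (a). Suppose that $Z$ has a nonzero holomorphic $1$-form. Then its Albanese map is nonconstant, and some rational function on the Albanese variety pulls back to a nonconstant $h\in\C(Z)$. The form $dh$ is a $\C(Z)$-linear combination of holomorphic forms. Hence $D_3h=0$, a contradiction.

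By (c) and Lemma \ref{lem:basic}(c), we can now write $\omega=dh+\sum_jc_j\,dU_j/U_j$ with $h,U_j\in K_3$. The form $\omega=\pi_1\omega+\pi_2\omega$ has no pole along a mixed divisor $Y$. Taking residues gives $\sum_jc_j\operatorname{ord}_YU_j=0$. As the $c_j$ are linearly independent over $\Q$, every $\operatorname{ord}_YU_j$ is zero. Thus the $U_j$ are units of $R$, and so they are constant by (a). Then $\omega=dh$, and (a) gives $h\in\C$. Hence $\omega=0$.

By (b) and (d), $K_3$ has transcendence degree one.
\end{IEEEproof}

\section{The dual Fisher-Darmois-Koopman-Pitman theorem}\label{sec:main}
We first define the exceptional families. Recall that an \emph{exponential polynomial} is a finite linear combination of functions $u^je^{\lambda u}$, with $j\geq0$ an integer and $\lambda\in\C$.

\begin{definition}
$\Pi$ is of \emph{symmetric location type} if
\begin{equation}\label{eq:sym}
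p_\theta(x)=g\big(|a(x)-b(\theta)|\big),
\end{equation}
where $a:\bS\to\R$ and $b:\Theta\to\R$ are analytic, and $g$ is continuous and strictly monotone on the range of $|a-b|$.
\end{definition}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Suppose that $\Pi$ has a sufficient link. Then exactly one of the following holds.
\begin{itemize}
\item[(i)] There is a sufficient link $\phi$ such that the sufficient links of $\Pi$ are precisely the strictly monotone functions $P\circ\phi$, with $P$ a real polynomial. This \emph{primitive link} $\phi$ is unique up to an affine transformation.
\item[(ii)] $\Pi$ is of symmetric location type.
\end{itemize}
For every family \eqref{eq:sym}, the sufficient links are precisely the strictly monotone functions $E\circ g^{-1}$, with $E$ an even real-valued exponential polynomial.
\end{theorem}

The proof needs two more lemmas. Fix a sufficient link $\psi_0$ and put $F\coloneqq\psi_0\circ p$. Let $\cA$ be the $\C$-algebra of analytic kernels of finite rank that are constant on each level set of $p$.

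For a connected open set $O$, let $\cM(O)$ be the fraction field of the ring of analytic functions on $O$. By the criterion on minors, an analytic kernel has finite rank if and only if it lies in $\cM(\bS)\otimes\cM(\Theta)$. For kernels on a product $O_1\times O_2$ of intervals, we apply Section \ref{sec:cent} with $K_i$ the algebraic closure of $\cM(O_i)$ and $D_i=\partial/\partial s_i$.

\begin{lemma}\label{lem:descent}
If $\cA$ embeds as a $\C$-algebra in the polynomial ring $\C[z]$, then $\cA=\C[\phi\circ p]$ for a sufficient link $\phi$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.1.
\end{IEEEproof}

\begin{lemma}\label{lem:exp}
Let $\sigma$ be a germ of an analytic function of one variable that is not affine. Then the algebra $\cE_\sigma$ of exponential polynomials $E$ with $E\circ\sigma=E$ embeds in $\C[z]$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.2.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
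If $\cA$ embeds in $\C[z]$, then Lemma \ref{lem:descent} gives (i). Uniqueness holds because two primitive links are polynomials in each other. In parts (a)--(d) we assume that
\begin{equation}\label{eq:not}
\cA\text{ does not embed in }\C[z],
\end{equation}
and we derive \eqref{eq:sym}. Part (e) proves the remaining assertions.

(a) \emph{Restriction to arcs.} Let $\gamma_1,\gamma_2$ be analytic maps from open intervals into $\bS$ and $\Theta$. Put $W(s_1,s_2)\coloneqq F(\gamma_1(s_1),\gamma_2(s_2))$ and $W_i\coloneqq D_iW$. We claim that
\begin{multline}\label{eq:cross}
W_1(s_1,s_2)\,W_2(s_1,s_2')\,W_1(s_1',s_2')\,W_2(s_1',s_2)\\
=W_2(s_1,s_2)\,W_1(s_1,s_2')\,W_2(s_1',s_2')\,W_1(s_1',s_2).
\end{multline}
This is trivial if $W_1\equiv0$ or $W_2\equiv0$, so suppose otherwise. If $G\in\cA$ vanishes on the product of the arcs, then it vanishes wherever $F$ takes a value in the range of $W$. That set has interior points, so $G=0$. Thus restriction to the arcs is injective on $\cA$.

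Each restriction is constant on the level curves of $W$, so it satisfies $W_1D_2G=W_2D_1G$. By \eqref{eq:not} and Theorem \ref{thm:cent}, $\rho\coloneqq W_1/W_2$ is a product of elements of $K_1$ and $K_2$. Hence $D_2(D_1\rho/\rho)=0$, and on some open rectangle $\rho$ is a function of $s_1$ times a function of $s_2$. This gives \eqref{eq:cross} on an open set, and then everywhere by analyticity.

(b) \emph{Local form.} Let $\partial_i$ and $\partial_j'$ denote partial derivatives in the coordinates of $x$ and $\theta$. After relabelling, choose balls $\bS_0\ni x_0$ and $\Theta_0\ni\theta_0$ on whose product $\partial_1F\cdot\partial_1'F$ has no zero. Given $x\in\bS_0$ and $i$, there is a cubic arc in $\bS_0$ from $x_0$ to $x$ whose initial and final velocities are small nonzero multiples of the first and the $i$th basis vector. The same holds in $\Theta_0$. Evaluating \eqref{eq:cross} at the ends of such arcs gives
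\[
B_j(\theta)\,\partial_iF(x,\theta)=A_i(x)\,\partial_j'F(x,\theta),
\]
where
\[
A_i(x)\coloneqq\frac{\partial_iF(x,\theta_0)}{\partial_1'F(x,\theta_0)},\qquad
B_j(\theta)\coloneqq A_1(x_0)\,\frac{\partial_j'F(x_0,\theta)}{\partial_1F(x_0,\theta)} .
\]
Let $A$ and $B$ be the $1$-forms on $\bS_0$ and $\Theta_0$ with these coefficients. They vanish nowhere, and $dF$ is a nonvanishing multiple of $A+B$. Hence $(A+B)\wedge(dA+dB)=0$. Separating terms by their degree in $dx$ gives $B\wedge dA=A\wedge dB=0$, so both forms are closed. Write $A=da$ and $B=-db$.

After shrinking the balls, $F$ is a function of $a-b$. So every $G\in\cA$ has the form
\begin{equation}\label{eq:EG}
G(x,\theta)=E_G\big(a(x)-b(\theta)\big)
\end{equation}
on $\bS_0\times\Theta_0$, with $E_G$ analytic. Since $E_G(u-v)$ has finite rank on a rectangle, the derivatives of $E_G$ span a finite-dimensional space. Thus $E_G$ is an exponential polynomial. The map $G\mapsto E_G$ is an injective homomorphism of algebras.

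(c) \emph{Continuation of $a$ and $b$.} The span of the functions $E_G(\cdot-b(\theta))$, $\theta\in\Theta_0$, is closed under differentiation. If $u^je^{\mu u}$ occurs in $E_G$, this span therefore contains $e^{\mu u}$, and also $ue^{\mu u}$ when $j\ge1$. Consequently $e^{\mu a}$, and also $ae^{\mu a}$ when $j\geq1$, are linear combinations of sections of $G$. They thus extend analytically to $\bS$.

Apply this to $G=F$. Either $a$ itself extends to $\bS$, or $e^{\lambda a}$ extends to an analytic function $f$ on $\bS$ for some $\lambda\neq0$. Suppose that $f$ has a zero. Follow a polygonal path from $x_0$ until it first meets a zero of $f$. Before that point, $a=\lambda^{-1}\log f$ continues analytically along the path and remains real. On the last segment, let $s$ be the distance to the endpoint. Then
\[
a=\kappa\log s+(\text{a function analytic at }s=0),
\]
where $\kappa\neq0$ is necessarily real. Now $e^{\mu a}$ is analytic at $s=0$ only if $\mu\kappa$ is a nonnegative integer, and in that case $ae^{\mu a}$ is not analytic there. Hence every $E_G$ is a polynomial in $e^{u/\kappa}$, contrary to \eqref{eq:not}.

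So $da$ extends to a closed analytic $1$-form on $\bS$, and $a$ extends to a real-valued analytic function on the universal cover of $\bS$. The same argument applies to $b$. By analyticity, \eqref{eq:EG} holds on the product of the two covers.

(d) \emph{Symmetry.} Let $J$ be the range of $a-b$, which is an interval. By the definition of $\cA$,
\begin{equation}\label{eq:level}
u,u'\in J,\quad E_F(u)=E_F(u')\quad\Longrightarrow\quad E_G(u)=E_G(u')\ \text{ for all }G\in\cA .
\end{equation}
Suppose that $E_F$ is strictly monotone on $J$. If $b(\theta)\neq b(\theta')$, then one of $p_\theta,p_{\theta'}$ is everywhere larger than the other. This is impossible for probability densities. Hence $E_F$ has a local extremum in the interior of $J$.

Let $u_0$ be any such extremum. Near $u_0$, write $E_F-E_F(u_0)=\pm\zeta^{2m}$, with $\zeta$ real-valued and analytic and $\zeta'(u_0)\ne0$. The germ $\sigma\coloneqq\zeta^{-1}\circ(-\zeta)$ fixes $u_0$ and has derivative $-1$ there. By \eqref{eq:level}, every $E_G$ lies in $\cE_\sigma$. By \eqref{eq:not} and Lemma \ref{lem:exp}, $\sigma$ is affine, so $\sigma(u)=2u_0-u$. Thus every $E_G$ is symmetric about $u_0$.

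If there were a second such extremum $u_1$, every $E_G$ would also have period $2(u_1-u_0)$. It would then be a polynomial in $\cos[\pi(u-u_0)/(u_1-u_0)]$, contrary to \eqref{eq:not}. So $u_0$ is unique. Adding a constant to $a$, we may take $u_0=0$. Then $E_F$ is a strictly monotone function of $|u|$ on $J$, and \eqref{eq:sym} holds on the covers with $g=\psi_0^{-1}\circ E_F$.

A covering transformation changes $a$ by a constant. It leaves $|a-b|=g^{-1}(p)$ unchanged, so the constant is zero. Hence $a$ is defined on $\bS$, and likewise $b$ on $\Theta$. This proves (ii).

(e) \emph{The links of a family \eqref{eq:sym}.} Here $a$ and $b$ are nonconstant. Moreover $a-b$ takes both signs, since otherwise two densities would be strictly ordered as in (d). Let $\psi$ be a sufficient link. Near a point where $da\neq0$ and $db\ne0$, the argument at the end of (b) gives $\psi\circ p=E(a-b)$ for an exponential polynomial $E$. This identity extends to $\bS\times\Theta$. So $E(u)=\psi(g(|u|))$ near $u=0$, and $E$ is even.

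Conversely, if $E$ is an even exponential polynomial, then $E\circ g^{-1}\circ p=E(a-b)$ is analytic and has finite rank. The choices $u^2$ and $\cosh u$ give algebraically independent sufficient links, so (i) fails.
\end{IEEEproof}

\begin{remark}\label{rem:cases}
The exceptional case is easy to recognize.
\begin{itemize}
\item[(i)] In \eqref{eq:sym}, the real number $b(\theta)$ determines $p_\theta$. So an identifiable model with $k\ge2$ is never exceptional.
\item[(ii)] In \eqref{eq:sym}, the interval $I$ contains its endpoint $g(0)$. So a scale family with scale ranging over $(0,\infty)$ is never exceptional.
\item[(iii)] If a location family on $\R$ satisfies \eqref{eq:sym}, then $a'(x)=b'(\theta)$, so $a$ and $b$ are affine. Such a family is therefore exceptional exactly when its density is symmetric and strictly unimodal. For instance, the normal location family is exceptional, whereas the Gumbel location family has a primitive link.
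\end{itemize}
\end{remark}

An outlier is an observation at which $p_\theta$ is small. Its contribution to the average in \eqref{eq:L} stays bounded precisely when $\psi(0+)$ is finite, as it is for $L_B^{(\alpha)}$ and $L_J^{(\alpha)}$ with $\alpha>1$. Among sufficient links, this property depends only on the model.

\begin{corollary}\label{cor:robust}
Suppose that $\inf I=0$. Then $\psi(0+)$ is finite either for every sufficient link of $\Pi$ or for none. In particular, it is finite for none if $p$ is analytic and $\Pi$ is contained in an exponential family, or in a $\mathbb{B}^{(\alpha)}$- or $\mathbb{M}^{(\alpha)}$-family with $\alpha<1$.
\end{corollary}
\begin{IEEEproof}
See Appendix C.3.
\end{IEEEproof}

\section{Primitive links of exponential and power-law families}\label{sec:full}
The link used to write down a model need not be primitive, as the link $t^{-1/2}$ for \eqref{eq:t7} shows. We now show that the usual links are primitive when the model is in its natural parameters and $k\ge2$. Put
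\[
\ell(x,\theta)\coloneqq h(x)+\theta^\top f(x),
\]
where $h:\bS\to\R$ and $f:\bS\to\R^k$ are analytic.

\begin{theorem}\label{thm:full}
Let $k\geq2$, and let $\theta\mapsto p_\theta$ be injective. Let $\psi$ be a link that is strictly convex, strictly concave or affine. Suppose that, for an analytic function $c$ on $\Theta$, either
\begin{equation}\label{eq:full}
\psi\circ p=\ell+c\qquad\text{or}\qquad\psi\circ p=\ell/c\ \text{ with }\ell,c>0 .
\end{equation}
Then $\psi$ is a primitive link of $\Pi$.
\end{theorem}
\begin{IEEEproof}
See Appendix D.1.
\end{IEEEproof}

The first form in \eqref{eq:full} covers exponential families ($\psi=\log$), the $\mathbb{B}^{(\alpha)}$-families of \cite{GK} ($\psi(t)=t^{\alpha-1}$), and deformed exponential families with a strictly concave deformed logarithm. The second covers the $\mathbb{M}^{(\alpha)}$-families. For example, the sufficient links of the two-parameter normal, gamma and beta families are exactly the strictly monotone polynomials in $\log t$.

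\begin{example}
Consider the Student distributions with unknown $\mu$ and $\sigma$ and with $\nu>0$ degrees of freedom. Put $\gamma\coloneqq2/(\nu+1)$. For a constant $C_\nu>0$,
\[
p_{\mu,\sigma}(x)^{-\gamma}=C_\nu\,\sigma^\gamma\Big[1+\frac{(x-\mu)^2}{\nu\sigma^2}\Big]=\theta_1x+\theta_2x^2+c(\theta),
\]
where $\theta_2=C_\nu\sigma^{\gamma-2}/\nu$ and $\theta_1=-2\mu\theta_2$. Since $\gamma<2$, this is an analytic reparametrization onto $\R\times(0,\infty)$. Theorem \ref{thm:full} and Remark \ref{rem:auto} both apply. Hence a likelihood \eqref{eq:L} with a continuously differentiable link has continuous sufficient statistics of fixed dimension if and only if
\[
\psi(t)=P\big(t^{-2/(\nu+1)}\big)
\]
for a polynomial $P$.

Now let $\nu$ also be unknown, ranging over an open interval. A sufficient link would be a polynomial in $t^{-\gamma}$ for two values of $\gamma$ with irrational ratio, and so it would be constant. The three-parameter family therefore has no sufficient link. The need to match the likelihood to $\nu$, noted in \cite{GK}, thus persists throughout the class \eqref{eq:L}.
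\end{example}

\section{Summary and concluding remarks}\label{sec:end}
Once sufficiency is defined relative to a likelihood function, one can try to obtain sufficient statistics by changing the likelihood and keeping the model. We have determined how much freedom this gives. Apart from the models of symmetric location type, a model that has a sufficient link has a primitive one, and every other sufficient link is a polynomial in it. Equivalently, all the deformed logarithms that represent the model analytically as a curved deformed exponential family are polynomials in one of them. In the exceptional case, the sufficient links correspond to even exponential polynomials.

The results assume a common connected support and an analytic kernel $\psi\circ p$, although Proposition \ref{prop:auto} often supplies the latter. They do not cover likelihoods that involve derivatives of the density, or links that depend on $x$. We have also not given a test, in terms of $p$ alone, for the existence of a sufficient link. Such a test, together with a formula for the primitive link, would be a natural next step.

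\appendix
\section*{A. Proofs of the results of Section \ref{sec:link}}

\begin{IEEEproof}[A.1. Proof of Proposition \ref{prop:rank}]
Let $F=\psi\circ p$. If $F=\sum_{j=1}^rf_jw_j$ with $r$ minimal, then $\big(\sum_if_j(x_i)\big)_{j\le r}$ is continuous and sufficient. So (a) implies (b), which clearly implies (c).

Assume (c). Put $S_\theta(x_1^n)\coloneqq\sum_iF(x_i,\theta)$, fix $\theta_0$, and let $T'\coloneqq(T,S_{\theta_0})$. If two samples have the same value of $T'$, then the difference in \eqref{eq:suff} vanishes at $\theta_0$, and hence for all $\theta$. Since $\Gamma(\theta,\cdot)$ is injective, $T'$ determines every $S_\theta$.

Suppose that $F$ has infinite rank. Choose $\theta_1,\dots,\theta_n$ so that $1,F(\cdot,\theta_1),\dots,F(\cdot,\theta_n)$ are linearly independent. As $\bS$ is connected, the partial derivatives of $x\mapsto(F(x,\theta_j))_{j\le n}$, taken over all points of $\bS$, span $\R^n$. Hence $(S_{\theta_j})_{j\le n}:\bS^n\to\R^n$ is a submersion at some point. It therefore has a continuous right inverse $\tau$ on some open ball. Then $T'\circ\tau$ is a continuous injection of that ball into $\R^{s+1}$. Invariance of domain gives $n\le s+1$, a contradiction.
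\end{IEEEproof}

\begin{IEEEproof}[A.2. Proof of Proposition \ref{prop:auto}]
Consider a point at which the gradients of $p$ in $x$ and in $\theta$ are both nonzero. Such points are dense. Restrict $p$ to suitable coordinate segments through the point. This gives an analytic function $W(s_1,s_2)$ on a rectangle about the origin, with nonvanishing partial derivatives.

Write $\psi(W)=\sum_{j=1}^rf_j(s_1)w_j(s_2)$ with $r$ minimal. There are smooth compactly supported functions $\chi_j$ with $\int w_i\chi_j=\delta_{ij}$. Then
\[
f_j(s_1)=\int\psi\big(W(s_1,s_2)\big)\,\chi_j(s_2)\,ds_2 .
\]
Taking $W$ as the variable of integration shows that $f_j$ is smooth. Hence $\psi$ is smooth on the range of $W$.

The $r+1$ functions $D_2^i[\psi(W)]|_{s_2=0}$, $0\le i\le r$, lie in the span of the $f_j$. So they satisfy a nontrivial linear relation. In the variable $W(s_1,0)$, this is a linear differential equation for $\psi$ with analytic coefficients. Its leading coefficient is a nonzero constant times a power of $D_2W$. Thus $\psi$ is analytic near $W(0,0)$. It follows that $\psi$ is analytic on a dense open subset $O$ of $I$.

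Fix $x_0\in\bS$. Since $p(x_0,\cdot)$ is analytic and nonconstant, the set of $\theta$ with $p(x_0,\theta)\in O$ is dense. For these $\theta$, the sections $\psi(p(\cdot,\theta))$ are analytic at $x_0$. Their span is finite-dimensional, hence closed under pointwise limits, so it contains the sections for all $\theta$. Thus all sections in $x$ are analytic, and likewise all sections in $\theta$. A minimal representation of $\psi\circ p$ therefore has analytic factors.
\end{IEEEproof}

\section*{B. Proofs of the results of Section \ref{sec:cent}}

\begin{IEEEproof}[B.1. Proof of Lemma \ref{lem:basic}]
(a) A prime divisor that is not mixed has the form $Y_1\times X_2$ or $X_1\times Y_2$. A rational function has only such poles if and only if it is regular on a product of nonempty affine open sets, that is, if and only if it lies in $\bF_1\otimes\bF_2$. This ring is thus an intersection of valuation rings, and $R$ is a directed union of such rings.

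(b) Choose $X_1,X_2$ so that $U,U^{-1}\in\bF_1\otimes\bF_2$. By (a), the divisor of $U$ has no mixed component. For a point $(y_1,y_2)$ outside its support, the function $U(\cdot,y_2)\,U(y_1,\cdot)$ has the same divisor. It is therefore a constant multiple of $U$.

(c) Let $Z$ be the variety, and let $Y=\bigcup_lY_l$ be the polar set of the form, with components $Y_l$. Hodge theory gives $H^1(Z,\C)=0$ and $H^1(Z,\mathcal O_Z)=0$ (see \cite{GH}). So the residue sequence
\[
0\to H^1(Z\setminus Y,\C)\to\bigoplus_l\C\,Y_l\to H^2(Z,\C)
\]
is exact. The last map is defined over $\Q$. Its kernel is therefore spanned by integral divisors with zero Chern class, and these are principal because $H^1(Z,\mathcal O_Z)=0$. After subtracting a sum $\sum_jc_j\,dU_j/U_j$, the form thus has a single-valued primitive on $Z\setminus Y$. This primitive has at most poles along $Y$, so it is rational. Finally, express the $c_j$ in a $\mathbb{Z}$-basis of the group they generate and regroup the $U_j$.
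\end{IEEEproof}

\begin{IEEEproof}[B.2. Proof of Lemma \ref{lem:wr}]
Write $G=\sum_{j=1}^ra_jb_j$ with $a_j\in K_1$ and $b_j\in K_2$. The $b_j$ are linearly independent over $\C$, so their Wronskian matrix is invertible over $K_2$. Hence the unit $a_1$ is a $K_2$-linear combination of $G,\dots,D_2^{r-1}G$. This also proves the assertion about ideals.

Let $G\in K$ satisfy $D_2G=0$. The ideal $\{G_1\in R:G_1G\in R\}$ is nonzero and $D_2$-stable, so $G\in R$. Writing $G=\sum_ja_jb_j$ with linearly independent $a_j$, we get $D_2b_j=0$ for all $j$. Thus $G\in K_1$.
\end{IEEEproof}

\begin{IEEEproof}[B.3. Proof of Lemma \ref{lem:alg}]
We first show that every finite extension $\bF\subset\Lambda$ of $\C(F)$ satisfies
\begin{equation}\label{eq:fin}
\bF=\C(H)\quad\text{and}\quad\bF\cap R=\C[H]\qquad\text{for some }H .
\end{equation}
Let $C$ be the smooth projective curve with function field $\bF$. Choose $X_1,X_2$ with $F\in\bF_1\otimes\bF_2$ and $\bF\subset\C(X_1\times X_2)$.

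Suppose that $C$ has positive genus. Then the rational map $X_1\times X_2\dashrightarrow C$ is a morphism, since $C$ embeds in its Jacobian. A prime polar divisor of $F$ is mapped to a point of $C$. By Lemma \ref{lem:basic}(a) this divisor is not mixed, so the morphism contracts a whole fibre of one of the two projections. By the rigidity lemma \cite[Sec.~4]{Mumford}, it factors through that projection. Then $D_1F\cdot D_2F=0$, a contradiction. Hence $C=\mathbb{P}^1$.

Suppose that $y\in C$ is a pole of some $G\in\bF\cap R$. Every element of $\bF$ with no pole other than $y$ is integral over $\C[G]$, and so lies in $R$. If there were two such points $y\neq y'$, a function with divisor $y-y'$ would be a nonconstant unit of $R$. So there is exactly one such point. A coordinate $H$ with its pole there satisfies \eqref{eq:fin}.

It remains to show that $\Lambda$ is finite over $\C(F)$. Fix finitely generated $\bF_1,\bF_2$ with $F\in\bF_1\otimes\bF_2$. The field $\Lambda_0\coloneqq\Lambda\cap\operatorname{Frac}(\bF_1\otimes\bF_2)$ is finitely generated, hence finite over $\C(F)$. Let $H_0$ be its generator as in \eqref{eq:fin}. The group
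\[
\mathcal G\coloneqq\operatorname{Aut}(K_1/\bF_1)\times\operatorname{Aut}(K_2/\bF_2)
\]
acts on $K$ and preserves $R$ and $\Lambda$. Its ring of invariants in $R$ is $\bF_1\otimes\bF_2$. Its orbits in $\Lambda$ are finite, so $\Lambda$ is a directed union of $\mathcal G$-stable finite extensions $\bF$ of $\Lambda_0$.

For such an $\bF$, take $H$ as in \eqref{eq:fin}. Then $\mathcal G$ acts on $\C[H]$ through a finite group of affine substitutions, with ring of invariants $\C[H_0]$. After adding a constant to $H$, this group acts by the $m$th roots of unity for some $m$. Hence $H^m$ is an affine function of $H_0$, and $[\bF:\Lambda_0]=m$.

Let $r$ be the rank of $H^m$, so that $r\le\operatorname{rank}H_0+1$. If $m\geq r$, then $H$ divides $D_2^j(H^m)$ for all $j<r$. By Lemma \ref{lem:wr}, $H$ would be a unit, which is excluded. Therefore $[\bF:\Lambda_0]\le\operatorname{rank}H_0$ for every such $\bF$. So $\Lambda$ is finite over $\C(F)$, and \eqref{eq:fin} applies to it.
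\end{IEEEproof}

\section*{C. Proofs of the results of Section \ref{sec:main}}

\begin{IEEEproof}[C.1. Proof of Lemma \ref{lem:descent}]
We use the polynomial form of L\"uroth's theorem \cite[Ch.~1]{Schinzel}. A subfield of $\C(z)$ containing $\C$ and a nonconstant polynomial equals $\C(Q)$ for a polynomial $Q$, and the polynomials in it form $\C[Q]$. Hence there is an $H\in\operatorname{Frac}\cA$ with $\cA\subset\C[H]$.

Write $F=P(H)$. Then $H$ is integral over $\C[F]$. Rings of convergent power series are integrally closed, so $H$ is analytic. The ring $\cM(\bS)\otimes\cM(\Theta)$ is integrally closed by Lemma \ref{lem:basic}(a), so $H$ has finite rank.

The ring $\C[H]$ is the integral closure of $\cA$, so it is stable under complex conjugation. Thus $\overline H$ is an affine function of $H$. Replacing $H$ by its real or imaginary part, we may assume that $H$, and hence $P$, is real.

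Write $H=Q_1(H)/Q_2(H)$, where $Q_1,Q_2$ are polynomials with $Q_i(H)\in\cA$. Let $z,z'$ be values of $H$ with $P(z)=P(z')$. Since elements of $\cA$ are functions of $F$, we have $Q_i(z)=Q_i(z')$. So $z=z'$ unless $Q_2(z)=0$. Thus $P$ is injective on the range of $H$ with finitely many points removed. It is therefore strictly monotone on that interval.

Consequently $H=\phi\circ p$ for the link $\phi\coloneqq P^{-1}\circ\psi_0$. In particular $H\in\cA$, and $\cA=\C[H]$.
\end{IEEEproof}

\begin{IEEEproof}[C.2. Proof of Lemma \ref{lem:exp}]
We use Ax's theorem \cite{Ax}. If analytic germs $y_1,\dots,y_m$ of one variable are linearly independent over $\Q$ modulo constants, then $\C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\C$.

We may assume that $\cE_\sigma$ contains a nonconstant element $E_0$. Let $E\in\cE_\sigma$. Choose $\Q$-linearly independent $\lambda_1,\dots,\lambda_r$, with $r\geq1$, whose integer span contains all exponents of $E_0$ and $E$. The fields
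\[
\C(u,e^{\lambda_1u},\dots,e^{\lambda_ru})\qquad\text{and}\qquad\C(\sigma,e^{\lambda_1\sigma},\dots,e^{\lambda_r\sigma})
\]
have transcendence degree at most $r+1$, and both contain $E_0$ and $E$. If $E_0$ and $E$ were algebraically independent, the compositum would have transcendence degree at most $2r$. But $\sigma$ is not affine, so the $2r$ germs $\lambda_ju,\lambda_j\sigma$ are linearly independent over $\Q$ modulo constants. This contradicts Ax's theorem. Hence $\cE_\sigma$ is algebraic over $\C(E_0)$.

Let $\Lambda$ be the algebraic closure of $\C(E_0(s_1+s_2))$ in $K$. The map $E\mapsto E(s_1+s_2)$ embeds $\cE_\sigma$ in $\Lambda\cap R$. If $\Lambda$ contains no nonconstant unit of $R$, Lemma \ref{lem:alg} finishes the proof.

Otherwise, let $ab\in\Lambda$ be such a unit, with $a\in K_1$ and $b\in K_2$. Since $D_1=D_2$ on $\Lambda$, we have $D_1a/a=D_2b/b=\lambda$ for a constant $\lambda\neq0$. So the unit is a constant multiple of $e^{\lambda(s_1+s_2)}$. Thus $w_1\coloneqq e^{\lambda u}$ is algebraic over $\C(E_0)$, and hence so is $w_2\coloneqq e^{\lambda\sigma(u)}$.

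It follows that $\C(w_1,w_2)$ is the function field of a compact Riemann surface $C$. The divisors of $w_1$ and $w_2$ are linearly independent. Otherwise some nontrivial monomial in $w_1,w_2$ would be constant, and $\sigma$ would be affine. So there are $y,y'\in C$ with
\[
N\coloneqq\operatorname{ord}_yw_1\,\operatorname{ord}_{y'}w_2-\operatorname{ord}_{y'}w_1\,\operatorname{ord}_yw_2\neq0 .
\]
Take a loop, avoiding the zeros and poles of $w_1$ and $w_2$, that winds $\operatorname{ord}_{y'}w_2$ times around $y$ and $-\operatorname{ord}_yw_2$ times around $y'$. Along it, $\log w_2$ returns to its initial value and $\log w_1$ increases by $2\pi iN$.

For $E\in\cE_\sigma$, the identity $E(\lambda^{-1}\log w_1)=E(\lambda^{-1}\log w_2)$ holds on an open subset of $C$, for suitable branches. Continuing it along the loop shows that $E$ has period $2\pi iN/\lambda$. Therefore $\cE_\sigma\subset\C[v,v^{-1}]$, where $v\coloneqq e^{\lambda u/N}$.

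By L\"uroth's theorem, $\operatorname{Frac}\cE_\sigma=\C(Q)$ for a rational function $Q$ of $v$. As a function of $Q$, an element of $\cE_\sigma$ can have poles only at points $z\in\mathbb{P}^1$ with $Q^{-1}(z)\subset\{0,\infty\}$. If there were two such points, a M\"obius transform of $Q$ would be a nonzero power of $v$. Its invariance under $\sigma$ would make $\sigma$ a translation. So there is only one such point. Moving it to infinity gives $\cE_\sigma\subset\C[Q]$.
\end{IEEEproof}

\begin{IEEEproof}[C.3. Proof of Corollary \ref{cor:robust}]
In case (i) of Theorem \ref{thm:main}, $P\circ\phi$ has a finite limit at $0$ if and only if $\phi$ does.

In case (ii), $g(0)>0$ and $\inf I=0$, so $g$ is decreasing. If $|a-b|$ is bounded, every $E\circ g^{-1}$ has a finite limit at $0$. Otherwise $E$ must be strictly monotone on $[0,\infty)$. A finite limit would make the even function $E$ bounded on $\R$. A bounded exponential polynomial is a trigonometric sum, hence almost periodic, and cannot be strictly monotone on a half-line. So no sufficient link has a finite limit.

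For the last assertion, $\log t$ or $t^{\alpha-1}$ is a sufficient link that is unbounded at $0$.
\end{IEEEproof}

\section*{D. Proof of the result of Section \ref{sec:full}}

\begin{IEEEproof}[D.1. Proof of Theorem \ref{thm:full}]
Put $F=\psi\circ p$. Since $k\ge2$ and the model is identifiable,
\begin{equation}\label{eq:ident}
\text{no continuous real-valued function of }\theta\text{ determines }p_\theta .
\end{equation}

We first examine $c$. Take $\theta\neq\theta'$ in a ball contained in $\Theta$. Let $\bar\theta$ be their midpoint and $\bar c\coloneqq[c(\theta)+c(\theta')]/2$. In either form of \eqref{eq:full}, replacing $c(\bar\theta)$ by $\bar c$ in $F(\cdot,\bar\theta)$ gives a proper convex combination $\bar F$ of $F(\cdot,\theta)$ and $F(\cdot,\theta')$.

If $\psi$ is affine, then $\int\psi^{-1}(\bar F)=1$. So $\bar c=c(\bar\theta)$, and $c$ is affine. Otherwise, Jensen's inequality shows that $\int\psi^{-1}(\bar F)-1$ is nonzero, with a sign depending only on $\psi$. By monotonicity, $\bar c-c(\bar\theta)$ then has a fixed strict sign. So $c$ is strictly convex or strictly concave on the ball. Its gradient is then injective, and $\det\nabla^2c\not\equiv0$.

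By \eqref{eq:ident} and Theorem \ref{thm:main}, $F=P(H)$, where $H=\phi\circ p$ and $\phi$ is primitive. Suppose that $\deg P\ge2$. Let $z_0$ be a complex root of $P'$, and put $U\coloneqq H-z_0$. We work in the ring $\cM(\bS)\otimes\cM(\Theta)$.

If $U$ were a unit, it would have rank one by Lemma \ref{lem:basic}(b). Then $H(x_0,\theta)$, for a suitable $x_0$, would determine $p_\theta$, contrary to \eqref{eq:ident}. Hence the ideal $(U)$ is proper. In particular, it contains no nonzero function of $x$ alone or of $\theta$ alone.

Now $U^2$ divides $F-P(z_0)$. In the second form of \eqref{eq:full}, multiply this difference by $c$. In both forms, we obtain constants $\kappa,\kappa'\in\C$ and an element $G$ of the ring with
\[
N\coloneqq\ell+\kappa c+\kappa'=U^2G .
\]
Differentiating in $\theta$ gives
\[
\partial_j'N\equiv0,\qquad\partial_i'\partial_j'N\equiv2G\,\partial_i'U\,\partial_j'U\pmod U .
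\]
As $k\geq2$, the determinant $\det[\partial_i'\partial_j'N]=\kappa^k\det\nabla^2c$ lies in $(U)$. It is a function of $\theta$ alone, so it vanishes. Hence $\kappa=0$ or $c$ is affine.

In either case, $\partial_j'N$ equals $f_j(x)$ plus a constant. It lies in $(U)$, so it vanishes. Thus $f$ is constant. Since normalization determines $c(\theta)$ from $\ell(\cdot,\theta)$, the number $\theta^\top f$ then determines $p_\theta$. This contradicts \eqref{eq:ident}. Therefore $\deg P=1$.
\end{IEEEproof}

\end{document}
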